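# The Cost of a Periodic Encoder in Feedback Communication with Incremental Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the zero-error variable-length feedback codes with termination defined by Chen, Williamson, Seshadri and Wesel, whose encoder restarts every $N$ symbols. Their definition lets the encoder use feedback within a period and lets the decoder keep every received symbol. We determine how short the period can be, and what a short period costs, on a discrete memoryless channel with capacity $C>0$.

Let $\ell$ be the expected latency, let $K=\max\{1,\ell/N\}$, and let $h>0$ be the largest output entropy of an input letter. For nonsingular channels, such as the binary symmetric channel, and $N\ge(1+\delta)(\log K)/h$ with $\delta>0$ fixed, the largest number of messages satisfies
$$\log M=C\ell-\frac Ch K\log K+\frac12\log\ell+O(K).$$
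On these channels the threshold period for attaining $C\ell-O(1)$ is asymptotically $(2C/h)\,\ell\log\log\ell/\log\ell$, whereas the earlier sufficient condition was $N=\ell+\Omega(\log\ell)$. For every channel with $h>0$ and $N\sim b\log\ell$, the optimal throughput tends to $C(1-1/(bh))^+$. For $b<1/h$, $\log M$ grows as a power of $\ell$, whose exponent we find. The codes use channel noise to tell the periods apart, and the converse bounds the path length of the tree of received words.

## I. Introduction

We first review what is known about variable-length feedback codes, and then the work on indexing that this paper draws on. A list of results follows.

### A. Limits of Variable-Length Feedback Codes

Polyanskiy, Poor and Verdú [1] introduced variable-length feedback codes with termination (VLFT), in which the transmitter ends communication with a noiseless confirmation. They showed that the largest zero-error code with expected latency $\ell$ satisfies
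$$C\ell-O(1)\le\log M\le C\ell+\log(\ell+1)+1.\tag{1}$$
The lower bound uses infinitely long codewords.

A practical incremental redundancy system runs out of coded symbols and starts again. Chen, Williamson, Seshadri and Wesel [2] (see also [3]) modeled this by an encoder of period $N$, with decoding every $I$ symbols, and defined the corresponding limit $M_t^*(\ell,N,I)$. Their main asymptotic statement is
$$\log M_t^*(\ell,N,I)\ge C\ell-O(I)\tag{2}$$
for $N=\ell+\Omega(\log\ell)$. Their only converse is (1), which does not involve $N$.

Later work treats repeated codewords with receiver confirmation [4], strict deadlines [5], and small numbers of decoding times [6], [7]. Yavas [8] recently found the logarithmic term for unconstrained encoders when the receiver decides when to stop. We know of no earlier result that determines $M_t^*(\ell,N,I)$, even to first order, when a message occupies many periods.

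### B. Indexing in Storage and Identification

An encoder that restarts does not know which period it is in. Given the message and the codebook, the received periods are independent and identically distributed (i.i.d.), so their order carries no information.

DNA storage suffers a similar loss. Shomorony and Heckel [9] showed that shuffling $n$ noiseless binary strings of length $\beta\log_2n$ reduces capacity to $(1-1/\beta)^+$, and the regime below that threshold is studied in [10]. In those models the encoder can write a different index on each string. A periodic encoder cannot, and must obtain its index from the channel.

The idea of using fed-back noise to select what is sent next is due to Ahlswede and Dueck [11]. They showed that $\max_xH(Y|X=x)$ and $\max_{P_X}H(Y)$ are the feedback identification capacities for deterministic and randomized encoders. Second-order refinements appear in [12]. The same two constants turn out to govern message transmission with a periodic encoder.

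We also borrow three technical ideas. Our headers are Tunstall-type words [13]. Our path-length lemma is a version, for adaptively chosen sources, of the classical $(\log n)/h$ law for the depth of a trie [14]. The achievability of the term $\frac12\log\ell$ adapts the refined random-coding analysis of [15, Lem. 47] and [16]. That term is unrelated to periodicity, and we track it in order to locate the threshold for (2).

### C. Main Contributions

All results concern finite-alphabet channels with $C>0$ and $h>0$. The terms *noisy* and *nonsingular* are defined in Sec. II-A. Both hold whenever all transition probabilities are positive.

1. For noisy channels and $N\ge(1+\delta)(\log K)/h$, the backoff from $C\ell$ with $I=1$ is $(C/h)K\log K+O(K+\log\ell)$.
   - The converse holds for arbitrary use of feedback within a period and for arbitrary decoders.
   - The expansion (2) holds when $N$ is any fixed positive fraction of $\ell$.
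   - For nonsingular channels and fixed $I$, we find the sharp threshold on $N$ for (2). It is $o(\ell)$.
2. For $N\sim b\log\ell$ there is a phase transition at $b=1/h$.
   - Above it, the optimal throughput tends to $C(1-1/(bh))$.
   - Below it, $\log M_t^*=\ell^{\alpha(b)+o(1)}$ with an explicit $\alpha(b)\in(0,1)$.
3. For noisy channels, private randomness at the encoder does not remove the $K\log K$ penalty. It replaces $h$ by $\max_{P_X}H(Y)$, both in the penalty and in the condition on $N$.

### D. Organization

Sec. II gives the converse, the matching achievability bound and the threshold for (2). Sec. III treats logarithmic periods, and Sec. IV treats randomized encoders. Sec. V evaluates the constants for a binary symmetric channel (BSC), and Sec. VI concludes. The proofs are in the appendices.

## II. VLFT Codes with a Periodic Encoder

### A. Review of the Model

Logarithms are natural. The channel is memoryless with finite alphabets $\mathcal X$ and $\mathcal Y$, every output is reachable, and $C>0$. Write $P_x$ for the output law of the letter $x$, and set
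$$h=\max_xH(P_x).$$
The capacity-achieving output law $Q^*$ is positive and satisfies $D(P_x\|Q^*)\le C$ for every $x$. The information density is $i(x;y)=\log(P_x(y)/Q^*(y))$.

We call the channel *noisy* if $H(Y|X)>0$ under a capacity-achieving input, or equivalently if $H(Q^*)>C$. We call it *nonsingular* if, under some capacity-achieving input, $i(X;Y)$ is not a function of $Y$. Nonsingular channels are noisy, and noisy channels have $h>0$. The BSC with $0<p<1/2$ is nonsingular. The erasure channel with erasure probability in $(0,1)$ is noisy but singular.

**Definition 1** ([2, Defs. 2 and 3]). An $(\ell,M,N,I,0)$ VLFT code for a message $W$ uniform on $\{1,\dots,M\}$ has the following parts:

1. A random variable $U$, independent of $W$ and known at both ends.
2. Encoders $f_1,\dots,f_N$, which produce the inputs
$$X_{kN+j}=f_j\big(U,W,Y_{kN+1}^{kN+j-1}\big),\qquad k\ge0,\ 1\le j\le N.$$
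3. Decoders $g_n(U,Y^n)$.
4. A stopping time $\tau\in\{n_1,n_1+I,n_1+2I,\dots\}$ of the filtration $\sigma(U,W,Y^n)$, with $\mathbb E[\tau]\le\ell$ and $g_\tau(U,Y^\tau)=W$ almost surely.

The largest possible $M$ is $M_t^*(\ell,N,I)$, written $M_t^*(\ell,N)$ when $I=1$.

We assume $1\le I\le\min\{N,\ell\}$. Our codes take $1\le n_1\le I$ with $n_1\equiv N \pmod I$, which meets the divisibility condition of [2]. Our converses hold for all stopping times. Throughout,
$$K=\max\{1,\ell/N\}.$$

The codes constructed in [2] form a narrower class: the encoder repeats a fixed word, and the decoder restarts with it. Either restriction forces $N=\Omega(\ell)$ at positive throughput. With a fixed word, $\log M\le N\log|\mathcal X|+\log(\ell+1)+1$ (see Appendix A). A decoder that restarts has at most $N|\mathcal Y|^N$ possible outputs for each value of $U$. The codes below therefore use the full generality of Definition 1.

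### B. A Converse for Every Period

The first input of every period is the same letter. The second input can vary only if the first output does, and so on. Two periods thus carry the same symbols until the noise separates them, and separating $K$ periods takes about $(\log K)/h$ symbols in each. The following theorem shows that no code can avoid this loss.

**Theorem 1.** *Let $h>0$ and $0<\delta\le1$. There is a constant $c$, depending only on the channel and $\delta$, such that*
$$\log M_t^*(\ell,N,I)\le C\ell-\frac ChK\theta+\frac12\log\ell+cK\tag{3}$$
*for all $\ell,N,I$ and all $\theta$ with $0\le\theta\le\min\{\log K,\ Nh/(1+\delta)\}$.*

Appendix A contains the proof.

### C. Achievability with Noise as the Index

Each period of our code begins with a header. The transmitter sends a letter of output entropy $h$ until the received string has probability of order $1/K$. It then follows a random tree code, choosing each input from the message and the outputs so far in the period. The index is the received header itself, so it needs no error protection. If two periods draw the same header on a noisy channel, the noise on the coded symbols soon separates them.

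**Theorem 2.** *Let $h>0$ and $0<\delta\le1$. There are constants $c$ and $\ell_0$, depending only on the channel and $\delta$, such that the following hold for $\ell\ge\ell_0$.*

*(a) If the channel is noisy and $N\ge(1+\delta)(\log K)/h$, then*
$$\log M_t^*(\ell,N,I)\ge C\ell-\frac ChK\log K-c(K+I).\tag{4}$$

*(b) If the channel in (a) is nonsingular, then $\frac12\log\ell$ may be added to the right side of (4).*

*(c) Whether or not the channel is noisy, if $(1+\delta)(\log\ell)/h\le N\le\ell$, then*
$$\log M_t^*(\ell,N,I)\ge C\ell-\frac Ch(K+1)\log\ell-c(K+I).$$

Appendix B contains the proof. The code stops at the first correct estimate. If the receiver feeds back its estimates, as in the implementation of [2], the transmitter carries nothing but the message and the codebook from one period to the next.

Part (a) gives (2) on noisy channels whenever $N\ge\epsilon\ell$, for any fixed $\epsilon>0$. We do not rely on the argument for (2) in [2]. When $N-\ell=O(\log\ell)$, its Chernoff step concerns a deviation of order $\log\ell$, which is not a rare event if $i(X;Y)$ has positive variance.

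### D. The Shortest Period That Preserves the Expansion

Taking $\theta=\log K$ in Theorem 1 and combining it with Theorem 2 gives our main result.

**Theorem 3.** *Fix $\delta>0$ and a nonsingular channel. As $\ell\to\infty$, uniformly over $N\ge(1+\delta)(\log K)/h$,*
$$\log M_t^*(\ell,N)=C\ell-\frac ChK\log K+\frac12\log\ell+O(K).\tag{5}$$
*For every noisy channel, (5) holds with the remainder $O(K+\log\ell)$.*

Balancing the second and third terms of (5) shows how far the condition on $N$ in (2) can be relaxed.

**Corollary 1.** *Fix a nonsingular channel, an increment $I$ and $\epsilon\in(0,1)$. Let*
$$N^*(\ell)=\frac{2C}{h}\cdot\frac{\ell\log\log\ell}{\log\ell}.$$
*As $\ell\to\infty$, the difference $\log M_t^*(\ell,N,I)-C\ell$ tends to $+\infty$ if $N\ge(1+\epsilon)N^*(\ell)$. It tends to $-\infty$ if $N\le(1-\epsilon)N^*(\ell)$.*

Appendix C contains the proof.

## III. Logarithmic Periods

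When $N$ is of order $\log\ell$, the header takes a fixed fraction of each period and the penalty reaches the first-order term. For still shorter periods, most periods duplicate earlier ones, and new information arrives only when the noise is atypical. To describe that regime, define
$$\Lambda(s)=\max_x\log\sum_{y:P_x(y)>0}P_x(y)^s,\qquad\alpha(b)=\min_{0\le s\le1}\{s+b\Lambda(s)\}.$$

**Theorem 4.** *Let $h>0$. Suppose that $\ell\to\infty$ and $N/\log\ell\to b\in(0,\infty)$, with any $I\le N$. Then*
$$\frac{\log M_t^*(\ell,N,I)}{\ell}\to C\Big(1-\frac1{bh}\Big)^+,\tag{6}$$
$$\frac{\log\log M_t^*(\ell,N,I)}{\log\ell}\to\alpha(b).\tag{7}$$
*Moreover, $0<\alpha(b)<1$ for $b<1/h$, and $\alpha(b)=1$ for $b\ge1/h$.*

Appendix C contains the proof. By (6), a channel with larger $h$ retains a larger fraction of its capacity at a given period. Table I collects the regimes.

**Table I.** The fundamental limit for a nonsingular channel with $I=1$.

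| Period $N$ (rounded up) | $\log M_t^*(\ell,N)$ |
|---|---|
| $b\log\ell$, $\ 0<b<1/h$ | $\ell^{\alpha(b)+o(1)}$ |
| $b\log\ell$, $\ b>1/h$ | $C\left(1-\frac1{bh}\right)\ell+o(\ell)$ |
| $\ell^\beta$, $\ 0<\beta<1$ | $C\ell-(1-\beta)\frac Ch\ell^{1-\beta}\log\ell+O(\ell^{1-\beta})$ |
| $\beta\ell\log\log\ell/\log\ell$, $\ \beta>0$ | $C\ell+\left(\frac12-\frac C{\beta h}+o(1)\right)\log\ell$ |

## IV. Encoders with Private Randomness

A transmitter without a counter might instead toss coins to label its periods. Let $\bar M_t^*(\ell,N)$ be the limit for $I=1$ when the encoders may also use private randomness that is i.i.d. across periods and independent of $(U,W)$. Let $\bar h=\max_{P_X}H(Y)$.

**Theorem 5.** *Fix $\delta>0$ and a noisy channel. As $\ell\to\infty$, uniformly over $N\ge(1+\delta)(\log K)/\bar h$,*
$$\log\bar M_t^*(\ell,N)=C\ell-\frac C{\bar h}K\log K+O\big(K\log(2+\log K)+\log\ell\big).$$

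Appendix C contains the proof. Coins can shorten the header, but its length remains proportional to $\log K$.

## V. Numerical Example

Consider the BSC with $p=0.0789$ used in [2]. Here $C=0.6017$ bits and $h=0.3983$ bits, so $C/h=1.51$.

The leading penalty is $2.51\log_2K$ symbols per period. Private randomness reduces it to $\log_2K$ symbols. The threshold of Corollary 1 is $3.02\,\ell\log\log\ell/\log\ell$. The limiting throughput becomes positive at $N\sim2.51\log_2\ell$ and reaches 90% of capacity at $N\sim25.1\log_2\ell$.

These are asymptotic constants. We have not evaluated the $O(K)$ remainder, which can matter at short latencies.

## VI. Concluding Remarks

For the codes of Definition 1 on a noisy channel, the period need not exceed the expected latency. It needs to be long enough for the noise to distinguish one period from the others. With noise of entropy $h$ per symbol, this costs $(\log K)/h$ symbols per period to leading order, and no use of feedback lowers the cost.

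The coefficient of $K$ in (5) remains open. So does the second-order term for channels that are not noisy, where Theorems 1 and 2(c) leave a gap of order $K\log N$. Our codes are random, and it would be useful to attain (4) with efficiently decodable rate-compatible families.

## Appendix A: Proof of the Converse

In all three appendices, constants depend only on the channel and $\delta$. We let the encoder and the channel continue to run after time $\tau$.

**Lemma 1.** *Let $Q$ be a law on output sequences, let $\pi$ be a positive probability mass function on $\{0,1,\dots\}$, and put*
$$S_n=\log\frac{P(Y^n|U,W)}{Q(Y^n)},\qquad\Delta=\log M+\log\pi(\tau)-S_\tau.$$
*Every zero-error VLFT code satisfies $\mathbb E[e^\Delta]\le1$.*

*Proof.* On $\{\tau=n\}$ we have $g_n=W$. Hence $\mathbb E[e^{-S_n};\tau=n]$ is at most the probability that $g_n=W$ when $Y^n\sim Q$ is independent of $(U,W)$. That probability is $1/M$. Multiply by $M\pi(n)$ and sum over $n$. ∎

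In each application below, $S_\tau$ has an integrable upper bound, and Jensen's inequality gives
$$\log M\le\mathbb E[S_\tau]+\mathbb E[-\log\pi(\tau)].\tag{8}$$
For the geometric law $\pi$ of mean $\ell$, the last term is at most $\log(\ell+1)+1$.

For example, if the encoder repeats a fixed word, let $Q$ be the uniform mixture of the output laws of all $|\mathcal X|^N$ repeated words. Then $S_\tau\le N\log|\mathcal X|$, which gives the bound quoted in Sec. II-A.

*The tree of outputs.* A *node* is an output string of length less than $N$. Channel use $kN+j$, with $1\le j\le N$, *visits* the node $Y_{kN+1}^{kN+j-1}$. Given $(U,W)$, each node $v$ has a fixed input and hence a fixed output law $P_v$, and the periods are i.i.d. Let $p(v)$ be the conditional probability that a period begins with the string $v$.

Let $m_v$ count the visits to $v$ up to time $\tau$, so that $\sum_vm_v=\tau$. Put $\kappa=\lceil\tau/N\rceil$ and $\bar\kappa=\mathbb E[\kappa|U,W]$. Given $(U,W)$, the event $\{\kappa\ge k\}$ is determined by the first $k-1$ periods. The first $\kappa$ complete periods therefore visit $v$ an average of $\bar\kappa p(v)$ times. Only the last of these periods can be cut short by $\tau$, so
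$$\bar\kappa p(v)-1\le\mathbb E[m_v|U,W]\le\bar\kappa p(v).\tag{9}$$
We also have $\mathbb E[\tau]/N\le\mathbb E[\kappa]\le2K$.

**Lemma 2.** *There is a law $Q$ for which every code satisfies*
$$\mathbb E[S_\tau]\le C\,\mathbb E[\tau]-C\,\mathbb E\Big[\sum_v(m_v-2)^+\Big]+a_1\mathbb E[\kappa],\tag{10}$$
*where $a_1=\log\big(|\mathcal X|/(1-e^{-C})\big)$.*

*Proof.* Under $Q$, each node independently holds an infinite list of outputs, and successive visits read successive entries. The first entry has law $Q^*$. With probability $e^{-C}$, all later entries copy the first. Otherwise they are i.i.d. with law $P_x$, for a uniformly chosen $x$.

Both likelihoods in $S_\tau$ factor over nodes. A visited node with first output $y$ contributes $\log(P_v(y)/Q^*(y))$ plus a remainder, which we bound in three cases:

- If $m_v=1$, the remainder is zero.
- If $m_v\ge2$ and all outputs at $v$ agree, it is at most $C$, by the copying component.
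- If the outputs at $v$ do not all agree, it is at most $a_1$, by the component with $P_x=P_v$.

A node of the third kind has at least two children in the tree formed by the $\kappa$ received strings. That tree has at most $\kappa$ leaves, so there are at most $\kappa$ such nodes.

Whether use $n$ is a first visit with $n\le\tau$ is determined by $(U,W,Y^{n-1})$. Its term has conditional mean $D(P_v\|Q^*)\le C$. Consequently
$$\mathbb E[S_\tau]\le C\,\mathbb E\Big[\sum_v\min\{m_v,2\}\Big]+a_1\mathbb E[\kappa],$$
which is (10). ∎

The next lemma shows that a period spends a long time at likely nodes, however the laws $P_v$ are chosen.

**Lemma 3.** *Suppose that $H(P_v)\le h$ at every node. There is a constant $a_3\ge1$, depending only on $\delta$, $h$ and $|\mathcal Y|$, such that for all real $\lambda\le Nh/(1+\delta)$,*
$$\sum_v\big(p(v)-e^{-\lambda}\big)^+\ge\frac{\lambda-a_3}{h}.\tag{11}$$

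*Proof.* We may assume $\lambda\ge1$. Let $n=\lceil(1+\delta)\lambda/h\rceil\le N$. Consider one period and put $L_j=-\log p(Y^j)$, which is nondecreasing with $L_0=0$. Define
$$\phi(z)=(1-e^{z-\lambda})^+,\qquad G(z)=\int_0^z\phi(u)\,du,\qquad A=\sum_{j=0}^{n-1}\phi(L_j).$$
The left side of (11) is at least $\mathbb E[A]$. Since $G$ is concave,
$$G(L_n)\le\sum_{j<n}\phi(L_j)(L_{j+1}-L_j)\le hA+Z,\tag{12}$$
where
$$Z=\sum_{j<n}\phi(L_j)\big(L_{j+1}-L_j-H(P_{Y^j})\big).$$
The summands of $Z$ are martingale differences. Thus $\mathbb E[Z]=0$ and $\mathbb E[Z^2]\le a_2n$, where $a_2$ is the maximum of $\sum_yP(y)\log^2P(y)$ over laws $P$ on $\mathcal Y$.

Let $\eta=\delta/(2+2\delta)$ and $\lambda'=\lambda+\log\eta-1$. If $\phi(L_n)\ge1-\eta$, then every term of $A$ is at least $1-\eta$, so $hA\ge(1+\delta/2)\lambda$. Otherwise $L_n>\lambda+\log\eta$. Since $G(z)\ge\min\{z,\lambda\}-1$, inequality (12) then gives $hA\ge\lambda'-Z$. In both cases
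$$hA\ge\lambda'+\min\{\delta\lambda/2,\,-Z\}\ge\lambda'-Z-\frac{Z^2}{2\delta\lambda},$$
where we used $\min\{a,x\}\ge x-x^2/(4a)$ for $a>0$. Taking expectations and using $n/\lambda\le2/h+1$ proves (11). ∎

*Proof of Theorem 1.* We first bound $\mathbb E[S_\tau]$ for the law of Lemma 2. Condition on $(U,W)$ with $\bar\kappa>0$, and take $\lambda=\min\{\theta,\log(\bar\kappa/3)\}$. By Jensen's inequality, (9) and Lemma 3,
$$\mathbb E\Big[\sum_v(m_v-2)^+\,\Big|\,U,W\Big]\ge\sum_v(\bar\kappa p(v)-3)^+\ge\frac{\bar\kappa(\lambda-a_3)}h.$$
Also,
$$\bar\kappa(\theta-\lambda)=\bar\kappa\big(\log(3e^\theta/\bar\kappa)\big)^+\le3e^\theta\le3K.$$
The conditional expectation is therefore at least $(\bar\kappa(\theta-a_3)-3K)/h$, and this remains true when $\bar\kappa=0$. Averaging gives
$$\mathbb E\Big[\sum_v(m_v-2)^+\Big]\ge\frac{\theta\,\mathbb E[\tau]}{Nh}-O(K).\tag{13}$$
Substitute (13) into (10). Since $\theta\le Nh$ and $\mathbb E[\tau]\le\ell$,
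$$\mathbb E[S_\tau]\le C\ell\Big(1-\frac\theta{Nh}\Big)+O(K)=C\ell-\frac ChK\theta+O(K).\tag{14}$$
The equality holds because either $K=\ell/N$ or $\theta=0$.

It remains to choose $\pi$ in (8). We may assume $\log M\ge C\ell-(C/h)K\theta$, since otherwise (3) is immediate.

Apply Lemma 1 a second time, with $Q$ i.i.d. according to $Q^*$ and with the geometric $\pi$. For this choice $S_\tau\le C\tau+Z'$, where $Z'$ is a martingale with bounded increments stopped at $\tau$. Hence $\mathbb E|Z'|=O(\sqrt\ell)$. We have
$$\log M-C\tau\le\Delta^+-\log\pi(\tau)+|Z'|,$$
and $\mathbb E[\Delta^+]\le\mathbb E[e^\Delta]\le1$. Thus $\mathbb E[(\log M-C\tau)^+]=O(\sqrt\ell)$, and
$$\mathbb E|C\tau-\log M|\le C\ell-\log M+O(\sqrt\ell)=O(K^2\sqrt\ell).$$

Now let $d=1+\mathbb E|\tau-(\log M)/C|$, and take $\pi(n)$ proportional to $\exp(-|n-(\log M)/C|/d)$. The normalizing sum is at most $4d$, so
$$\mathbb E[-\log\pi(\tau)]\le\log(4d)+1\le\tfrac12\log\ell+O(K).$$
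Using this $\pi$ and (14) in (8) proves (3). ∎

## Appendix B: Proof of Achievability

Fix a capacity-achieving input law $P^*$. If the channel is nonsingular, choose one under which $i(X;Y)$ is not a function of $Y$.

We first study a random code with $M\ge2$ infinite codewords, drawn i.i.d. from $P^*$. Let $\nu$ be the least $n$ such that the transmitted codeword has strictly the largest information density at every length $k\ge n$. Part (a) below is a variant of the estimate in [1, Thm. 11].

**Lemma 4.**

*(a) $\mathbb E[\nu]\le(\log M)/C+O(1)$.*

*(b) There is a constant $a_4$ such that $\mathbb P[\nu>n]\le1/M$ whenever $n\ge a_4\log M$.*

*(c) For a nonsingular channel, $\mathbb E[\nu]\le(\log M-\frac12\log\log M)/C+O(1)$.*

*Proof.* In this proof $S_k=i(X^k;Y^k)$, and $\bar S_k$ is the information density of another codeword. For real $s$, a change of measure gives
$$\mathbb P[\bar S_k\ge s\,|\,Y^k]=\mathbb E\big[e^{-S_k}1\{S_k\ge s\}\,\big|\,Y^k\big]\le e^{-s}.\tag{15}$$
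Condition on the transmitted and received sequences, and take a union bound over competitors and lengths. This yields
$$\mathbb P[\nu>n]\le\mathbb E\min\Big\{1,M\sum_{k\ge n}e^{-S_k}\Big\}=\mathbb E\min\{1,MVe^{-S_n}\},\tag{16}$$
where $V\ge1$ is an independent copy of $\sum_{k\ge0}e^{-S_k}$.

Since $C>0$, the Bhattacharyya coefficient $r=\mathbb E[e^{-i(X;Y)/2}]$ is less than one. Hence $\mathbb E[\sqrt V]\le1/(1-r)$. The right side of (16) is then at most $\sqrt M\,r^n/(1-r)$, which proves (b).

For $z\ge0$, split the following sum at the first time that $S_n\ge z$. Wald's identity bounds the mean of that time by $z/C+O(1)$. By the strong Markov property, the remaining terms contribute at most $\sum_kr^k$. Thus
$$\sum_{n\ge0}\mathbb E\min\{1,e^{z-S_n}\}\le z/C+O(1).\tag{17}$$
Taking $z=\log(MV)$ and using $\mathbb E[\log V]<\infty$ proves (a).

For (c), choose $y_0$ with $\mathrm{Var}[i(X;Y)|Y=y_0]>0$. Call $Y^k$ *regular* if it contains $y_0$ at least $kQ^*(y_0)/2$ times. Given $Y^k$, the terms of $S_k$ are independent. If $Y^k$ is regular, the Berry–Esseen theorem applied to the terms with output $y_0$ shows that $S_k$ falls in any unit interval with conditional probability $O(k^{-1/2})$. Summing over unit intervals improves the bound in (15) to $a_5k^{-1/2}e^{-s}$ for some constant $a_5$.

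Let $n_0=\lceil\log M/(2\max i)\rceil$ and $M'=a_5M/\sqrt{n_0}$. For $n\ge n_0$, the union bound now gives
$$\mathbb P[\nu>n]\le\mathbb E\min\{1,M'Ve^{-S_n}\}+\mathbb P[Y^k\text{ is not regular for some }k\ge n].$$
For large $M$ this also holds when $n<n_0$, because then $S_n\le\frac12\log M\le\log M'$ and the first term equals one. The last term decays exponentially in $n$, by Hoeffding's inequality. Summing over $n$ and applying (17) proves (c) for large $M$. Part (a) covers bounded $M$. ∎

*Proof of Theorem 2.* Put $\gamma=1$ in parts (a) and (b), and $\gamma=N$ in part (c). In each case $\log(\gamma K)\le Nh/(1+\delta)$. In particular $\ell\le NK\le Ne^{Nh}$, so $N$ is large whenever $\ell$ is large.

Let $M\ge2$ satisfy $\log M\le2C\ell$, and set
$$\eta=\frac\delta{2+2\delta},\qquad n_*=\lceil2a_4C\ell\rceil,\qquad R=\Big\lceil\frac{n_*}{\eta N}\Big\rceil,\qquad J=4\gamma R.$$
Then $R=O(K)$ and $\log J\le\log(\gamma K)+O(1)$.

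*Encoder.* Fix a letter $x_0$ with $H(P_{x_0})=h$. In each period, send $x_0$ until the product of the probabilities $P_{x_0}(Y_j)$ in that period is at most $1/J$, or until the period ends. The string received during this phase is the *header*. Headers form a prefix-free set. They are i.i.d. across periods and independent of $(U,W)$.

A *payload node* is a node that has a complete header as a prefix. The variable $U$ consists of i.i.d. labels $U(w,v)\sim P^*$, one for each message $w$ and each payload node $v$. At such a node the encoder sends $U(W,v)$. This encoder has period $N$.

*Decoder.* Call a channel use *fresh* if it is the first visit to a payload node. The receiver can recognize fresh uses from the outputs. At a fresh use, the $M$ labels of the node are independent of everything transmitted or received before.

We may therefore generate the system from the infinite random code of Lemma 4, assigning its $j$th column of symbols and its $j$th output to the $j$th fresh use. This defines $\nu$.

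At each decoding time, the receiver outputs a message of largest information density on the fresh uses. It does so up to and including the first decoding time at which at least $n_*$ fresh uses are available. At later decoding times it outputs $1,2,\dots,M$ in turn. Let $\tau$ be the first decoding time with a correct output, and let $\sigma$ be the time of fresh use number $\min\{\nu,n_*\}$. Then
$$\tau\le\min\{\tau,\sigma\}+I+MI\,1\{\nu>n_*\}.\tag{18}$$
By Lemma 4(b), the last two terms have total mean at most $2I$.

*Headers.* Let $T$ be the length of a header. Wald's identity gives
$$\mu:=\mathbb E[T]\le\frac{\log(\gamma K)}h+O(1),\tag{19}$$
so $\mu<N$ for large $\ell$.

Call a header *good* if $T\le(1-\eta)N$. The self-information of $\lfloor(1-\eta)N\rfloor$ outputs of $x_0$ has variance $O(N)$, and its mean exceeds $\log J$ by at least $\eta Nh-O(1)$. By Chebyshev's inequality, a header is good with probability at least $3/4$ when $\ell$ is large.

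Every header shorter than $N$ has probability at most $1/J$. Let $\kappa_*$ be the period in which the $R$th distinct good header appears. Until then, each period produces a new good header with conditional probability at least $3/4-R/J\ge1/2$. Thus $\kappa_*$ is stochastically dominated by a sum of $R$ independent geometric variables of mean two, and
$$\mathbb E[\kappa_*^2]\le6R^2.$$
Each new good header is followed by at least $\eta N$ fresh uses. Hence $\sigma\le N\kappa_*$. In particular $\mathbb E[\tau]<\infty$, and the code has zero error.

*Repeated payload nodes.* A repeated visit to a payload node requires two periods with the same header, of length less than $N$. The expected number of such pairs among the first $\kappa_*$ periods is at most
$$\sum_k\mathbb P[\kappa_*\ge k]\,\frac{k-1}J\le\frac{3R^2}J\le\frac R\gamma.$$

Condition on the whole sequence of headers, which determines $\kappa_*$. Two periods with the same header agree in their first $j$ payload outputs with probability $\rho^j$, where
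$$\rho=\sum_xP^*(x)\sum_yP_x(y)^2.$$
For a noisy channel $\rho<1$, so the pair shares at most $1/(1-\rho)$ payload nodes on average. For any channel it shares at most $N$. The mean is $O(\gamma)$ in all three parts. The first $\kappa_*$ periods therefore contain $O(R)=O(K)$ repeated payload visits on average.

*Latency.* Each use up to time $\min\{\tau,\sigma\}$ is a fresh use, a header use, or a repeated payload visit. There are at most $\nu$ fresh uses among them. By Wald's identity, the periods begun by time $\tau$ contain $\mu\,\mathbb E\lceil\tau/N\rceil$ header uses on average. Hence (18) gives
$$\mathbb E[\tau]\le\mathbb E[\nu]+\mu\Big(\frac{\mathbb E[\tau]}N+1\Big)+O(K+I).$$
Since $\mu<N$, we obtain $\mathbb E[\tau]\le\ell$ whenever
$$\mathbb E[\nu]\le\ell-(K+1)\mu-c'(K+I),\tag{20}$$
for a suitable constant $c'$.

Let $B$ be the claimed lower bound on $\log M_t^*$. If $B\le0$ there is nothing to prove. Otherwise take $M=\lceil e^B\rceil$, which satisfies $\log M\le2C\ell$ for large $\ell$. In parts (a) and (c), condition (20) follows from (19) and Lemma 4(a) once $c$ is large enough.

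In part (b), if $K+I\ge\log\ell$, the additional term is absorbed by increasing $c$. Otherwise $\log M\sim C\ell$, so $\log\log M=\log\ell+O(1)$, and (20) follows from (19) and Lemma 4(c). ∎

## Appendix C: Proofs for Short Periods and Randomized Encoders

*Proof of Theorem 4.* For the upper bound in (6), take $\theta=\min\{\log K,Nh/(1+\delta)\}$ in Theorem 1. Then $K/\ell\to0$ and $K\theta/\ell\to\min\{1/b,h/(1+\delta)\}$. Now let $\delta\to0$. The lower bound is trivial for $b\le1/h$. For $b>1/h$ it follows from Theorem 2(c) with small $\delta$.

The function $\Lambda$ is continuous, convex and nonnegative on $[0,1]$. It satisfies $\Lambda(0)\ge\log2$ and $\Lambda(1)=0$, and its left derivative at one is $-h$. These facts give the stated range of $\alpha(b)$.

For the upper bound in (7), let $Q$ choose a uniform letter $x$ independently at each node and generate all outputs at that node i.i.d. from $P_x$. Then $S_\tau$ is at most $\log|\mathcal X|$ times the number of visited nodes. Fix $s\in[0,1]$. By (9), a node with $p(v)>0$ is visited with conditional probability at most
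$$\min\{1,\bar\kappa p(v)\}\le(\bar\kappa p(v))^s.$$
By induction on $j$, the sum of $p(v)^s$ over such nodes of length $j$ is at most $e^{j\Lambda(s)}$. Since $\mathbb E[\bar\kappa^s]\le(2K)^s$, inequality (8) gives, for all $\ell$ and $N$,
$$\log M\le N(2K)^se^{N\Lambda(s)}\log|\mathcal X|+\log(\ell+1)+1.\tag{21}$$
Minimizing over $s$ proves the upper bound.

For the lower bound, consider joint laws $\Gamma$ supported on the pairs $(x,y)$ with $P_x(y)>0$. Write $H_\Gamma$ for $H(Y|X)$ under $\Gamma$, and let $D_\Gamma=\sum_x\Gamma(x)D(\Gamma(\cdot|x)\|P_x)$. The Gibbs variational formula gives
$$\Lambda(s)=\max_\Gamma\Big\{H_\Gamma+s\sum_{x,y}\Gamma(x,y)\log P_x(y)\Big\}=\max_\Gamma\{(1-s)H_\Gamma-sD_\Gamma\}.$$
The objective is continuous, concave in $\Gamma$ and affine in $s$. By the minimax theorem,
$$\alpha(b)=\max_\Gamma\min\{bH_\Gamma,\ 1-bD_\Gamma\}.$$

Approximate a maximizing $\Gamma$ by joint types of length $N-1$ with no larger support. Fix a word $x^{N-1}$ of the corresponding input type, and let $\mathcal G$ be its conditional type class. By the method of types, $|\mathcal G|=\ell^{bH_\Gamma+o(1)}$. When $x^{N-1}$ is sent, the members of $\mathcal G$ are equally likely and have total probability $q=\ell^{-bD_\Gamma+o(1)}$.

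Fix $0<\alpha'<\alpha(b)$. Put $M=\lceil\exp(\ell^{\alpha'})\rceil$ and $n_*=\lceil a_4\log M\rceil$, so that $n_*\le|\mathcal G|/2$ for large $\ell$. In each period send $x^{N-1}$, followed by the single payload symbol $U(W,v)$, where $v$ is the string just received. Use the decoder of Appendix B.

Until $n_*$ fresh uses have occurred, each period provides one with conditional probability at least $q/2$. By (18),
$$\mathbb E[\tau]\le\frac{2Nn_*}q+2I=\ell^{\alpha'+bD_\Gamma+o(1)}.$$
This is at most $\ell$ for large $\ell$, because $\alpha'+bD_\Gamma<1$. Letting $\alpha'\to\alpha(b)$ proves (7). ∎

*Proof of Corollary 1.* If $N\sim\beta N^*(\ell)$ with $\beta>0$ fixed, then $K=o(\log\ell)$ and
$$\frac ChK\log K=\frac{1+o(1)}{2\beta}\log\ell.$$
The first claim follows from Theorem 2(b), whose bound is nonincreasing in $K$.

For the second claim, apply Theorem 1 with $\delta=1$. If $N\ge2(\log K)/h$, take $\theta=\log K$. The claim follows from the display above, because $(C/h)K\log K-cK$ is increasing for large $K$.

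If $N<2(\log K)/h$, take $\theta=Nh/2$. The bound becomes $C\ell/2+c\ell/N+\frac12\log\ell$, which suffices when $N\ge4c/C$. For the remaining bounded values of $N$, inequality (21) with $s=0$ gives $\log M=O(\log\ell)$. ∎

*Proof of Theorem 5.* We may assume $\delta\le1$. For achievability, add to the channel one letter whose output law is a mixture of the $P_x$ with entropy $\bar h$. The encoder can simulate this letter with its private randomness. The new channel has the same $C$ and $Q^*$, so Theorem 2(a) applies with $\bar h$ in place of $h$.

For the converse, replace $\tau$ by the first time at which $g_n=W$. This cannot increase the latency, and it makes $\tau$ a stopping time of $\sigma(U,W,Y^n)$. Given $(U,W)$, the periods are still i.i.d. The conditional law $P_v$ of the next output at node $v$ is now a mixture of the $P_x$. Hence $H(P_v)\le\bar h$ and, by convexity, $D(P_v\|Q^*)\le C$. The first-visit terms in Lemma 2 have uniformly bounded conditional second moments, so their expectations can be summed as before. Lemma 1, (9), Lemma 3 and (13) hold with $\bar h$ in place of $h$.

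Only the mixture in Lemma 2 must change. Let $\epsilon=\min\{C,1\}/(1+\log K)$ and $L=\lceil|\mathcal Y|/\epsilon\rceil$. For a law $P$ on $\mathcal Y$, let $\tilde P(y)$ be proportional to $\lceil LP(y)\rceil$. Then
$$P(y)\le(1+|\mathcal Y|/L)\,\tilde P(y)\le e^\epsilon\tilde P(y).$$
There are at most $(L+1)^{|\mathcal Y|}$ distinct laws $\tilde P$. Use a uniform choice among them in place of the uniform choice of $P_x$.

A node whose outputs do not all agree now has remainder at most $\epsilon(m_v-2)^++O(\log(2/\epsilon))$. Thus (10) becomes
$$\mathbb E[S_\tau]\le C\,\mathbb E[\tau]-(C-\epsilon)\,\mathbb E\Big[\sum_v(m_v-2)^+\Big]+O\big(K\log(2/\epsilon)\big).$$
Insert (13) with $\theta=\log K$, and note that $\epsilon K\log K=O(K)$. Inequality (8) with the geometric $\pi$ completes the proof. ∎
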